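\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ut}{\underline{\theta}}

\begin{document}

\title{Attainable dual estimators, their characterization and application to variance minimization for Bermudan and American products}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A martingale $M$ starting at zero turns a cash-flow $Z$ into the dual estimator $\sup_t(Z_t-M_t)$, whose mean bounds the option price from above. The price is known to be the only constant of this form. We determine all integrable random variables of this form, and all martingales that produce a given one. The setting is a finite horizon, a general filtration, and a c\`adl\`ag cash-flow with integrable supremum.

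It follows that the bias of a dual estimator is an explicit convex functional of its Monte Carlo noise. With finitely many exercise dates, every finitely valued random variable is a dual estimator after adding a unique constant. With continuous exercise there is an absolute continuity obstruction. For $Z=0$ we obtain a criterion for an integrable random variable to be the maximum of a martingale. It is invariant under equivalent changes of measure that preserve integrability.

As an application, any martingale with a finite upper bound can be deformed continuously into a surely optimal one, so that its noise shrinks exactly linearly, path by path, and its bias at least linearly. For cash-flows with square integrable supremum, the variance of the dual estimator therefore has no spurious local minimum among all square integrable martingales. An example shows that it can have one among Markovian martingales.
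\\[0.2cm]\emph{Keywords:} Bermudan and American options, duality, surely optimal martingales, conditional infimum, maximum of a martingale.
\\[0.2cm]\emph{MSC:} 60G40, 60G44, 91G60
\end{abstract}

\section{Introduction}

The price of a Bermudan or American option is the value of an optimal stopping problem, which in high dimensions is usually solved by simulation. An exercise policy, found for instance by the regression method of \citet{LS}, gives a lower bound. Upper bounds come from the dual method of \citet{Ro} and \citet{HK}, anticipated by \citet{DK}. One chooses a martingale $M$ with $M_0=0$ and averages samples of
\[
\vartheta(M)=\sup_{0\le t\le T}(Z_t-M_t),
\]
where $Z$ is the discounted cash-flow. The martingale may be derived from a policy, as in \citet{AB}, or found by direct optimization, as in \citet{DFM}.

\citet{SHZ} studied the random variable $\vartheta(M)$ itself. They showed that if it is constant, then it equals the price; such an $M$ is called surely optimal. They described the martingales that are surely optimal at all dates. They also proved that, within a uniformly integrable family, small variance forces small bias, and proposed to minimize the variance. Related criteria were developed by \citet{B13}, who adds the standard deviation to the mean, and by \citet{BHS}. \citet{BS} classified the optimal and the surely optimal martingales at a single date. The non-convexity of variance criteria is noted by \citet{SHZ} and motivates the convexification of \citet{AKL}.

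These characterizations concern martingales without bias, whereas an algorithm normally returns one with both bias and noise. We therefore ask the inverse question in general. \emph{Given a random variable $\theta$, is there a martingale with $\vartheta(M)=\theta$, and what are all such martingales?} To our knowledge this has not been considered for non-constant $\theta$.

For $Z=0$ the question is which random variables are maxima of martingales. The possible \emph{laws} of such maxima, when the probability space may be chosen freely, are a classical subject; see \citet{BD}, \citet{Ro93} and \citet{Va}. Here both the filtration and the random variable are prescribed. The closest result is that of \citet{La}, who recovers the running maximum of a supermartingale from its final value by taking conditional infima. The conditional infimum is also our main tool.

The paper is organized as follows. Section~\ref{sec2} collects known facts, and Section~\ref{sec3} introduces attainable estimators and an auxiliary stopping problem.

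Section~\ref{sec4} contains the main results. Theorem~\ref{fibre} describes all martingales with a given integrable estimator, and Theorem~\ref{range} decides whether one exists. Both cover discrete and continuous exercise. They yield an exact formula for the bias in terms of the noise (Corollary~\ref{bias}), a simple criterion for Bermudan products (Corollary~\ref{berm}), and a characterization of integrable martingale maxima (Corollary~\ref{maxima}).

In Section~\ref{sec5} we show that the functions which preserve attainability for all products are exactly the non-decreasing contractions (Theorem~\ref{contr}). This is a counterpart of the transformation of \citet{AY} that allows jumps and keeps the cash-flow fixed. It leads to a path from any martingale with a finite upper bound to a surely optimal one, along which the noise is simply rescaled (Theorem~\ref{path}). A different route to sure optimality is the iteration of \citet{CG}, which repeatedly subtracts conditional expectations of the pathwise extremum.

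Section~\ref{sec6} returns to variance minimization. In a square integrable setting, all local minima over the full space of martingales are surely optimal (Corollary~\ref{nolocal}). This fails in the Markovian class used by \citet{SHZ}, although that class contains the Doob martingale (Theorem~\ref{trap}). The Appendix proves a known lemma on submartingales.

\section{Bermudan and American derivatives}\label{sec2}

Let $(\Omega,\F,(\F_t)_{0\le t\le T},P)$ satisfy the usual conditions, with $T<\infty$, $\F_0$ trivial and $\F=\F_T$. We write $E_\tau$ for conditional expectation given $\F_\tau$ and use the convention $\inf\varnothing=\infty$. Relations between random variables hold almost surely, and relations between processes hold up to evanescence.

The cash-flow $Z$ is adapted and c\`adl\`ag with $E\sup_t|Z_t|<\infty$. We speak of the \emph{Bermudan case} if $T$ is an integer, $\F_t=\F_{\lfloor t\rfloor}$ and $Z_t=Z_{\lfloor t\rfloor}$. We shall use the following facts. For the first two see \citet{EK} and \citet[Chapters VI, VII and Appendix 1]{DM}.

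\begin{enumerate}
\item Let $G$ be adapted and c\`adl\`ag with $E\sup_t|G_t|<\infty$. Its Snell envelope $\mathcal S(G)$ is the smallest c\`adl\`ag supermartingale above $G$. It is of class (D), and $\mathcal S(G)_\tau=\operatorname{ess\,sup}_{\tau\le\rho\le T}E_\tau G_\rho$ for stopping times $\tau\le T$. By optional sampling, every martingale $L$ satisfies
\begin{equation}\label{weak}
\mathcal S(G)_\tau-L_\tau\le E_\tau\sup_{t\ge\tau}(G_t-L_t).
\end{equation}
We put $Y^*=\mathcal S(Z)$, so that the price is $Y_0^*$.

\item A \emph{raw increasing process} $B$ has right-continuous non-decreasing paths, $B_0=0$ and $EB_T<\infty$, but need not be adapted. Its optional projection ${}^oB$ is a c\`adl\`ag submartingale with ${}^oB_\tau=E_\tau B_\tau$. On predictable sets $H$ we define the finite measure
\[
\mu_B(H)=E\int_0^T1_H\,dB .
\]
Let $A$ be such a process which is also predictable. Then ${}^oB-A$ is a martingale if and only if $\mu_B=\mu_A$. Moreover $E\int V\,dA=E\int{}^pV\,dA$ for every measurable process $V\ge0$, where ${}^pV$ is the predictable projection.

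\item For a random variable $\theta$ that is bounded below, the \emph{conditional infimum} $\ut_t$ is the largest $\F_t$-measurable random variable below $\theta$; see \citet{BCJ}. By \citet[Lemma~2.9]{La}, the process $\ut$ has a non-decreasing right-continuous version. Clearly $\ut_0=\operatorname{ess\,inf}\theta$ and $\ut_T=\theta$, and every adapted right-continuous process $U\le\theta$ satisfies $U\le\ut$.
\end{enumerate}

For a continuous non-decreasing function $g$ we have
\begin{equation}\label{commute}
\underline{g(\theta)}=g(\ut).
\end{equation}
Indeed, $g(\ut_t)\le g(\theta)$. If $V\le g(\theta)$ is $\F_t$-measurable, then $\inf\{x:g(x)\ge V\}$ lies below $\theta$, hence below $\ut_t$, and so $V\le g(\ut_t)$.

The next lemma goes back to \citet{Az} and \citet{Me}; see also \citet{Kr}. A proof is included in the Appendix.

\begin{lemma}\label{rep}
Every non-negative c\`adl\`ag submartingale $N$ on $[0,T]$ with $N_0=0$ is the optional projection of a raw increasing process.
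\end{lemma}

\section{Duality and attainable estimators}\label{sec3}

Let $\mathcal M$ be the space of c\`adl\`ag martingales on $[0,T]$ starting at zero. By (\ref{weak}), the \emph{bias} $E\vartheta(M)-Y_0^*$ is non-negative for $M\in\mathcal M$. When it is finite we call $\vartheta(M)-E\vartheta(M)$ the \emph{noise}. We call $M$ \emph{surely optimal} if $\vartheta(M)=Y_0^*$. In the terminology of \citet{SHZ} this is sure optimality at time $0$.

Let $\Theta$ be the set of integrable random variables that are bounded below. Since $\vartheta(M)\ge Z_0$, every dual estimator with finite mean belongs to $\Theta$.

\begin{definition}
A random variable $\theta\in\Theta$ is \textbf{attainable} if $\vartheta(M)=\theta+c$ for some $M\in\mathcal M$ and some constant $c$.
\end{definition}

\begin{example}\label{terminal}
Let the filtration be generated by a Brownian motion $W$, and let $Z$ be continuous. Then no non-constant $\theta=\varphi(W_T)\in\Theta$ is attainable. Indeed, $\ut_t=\operatorname{ess\,inf}\theta$ for $t<T$, because the conditional law of $W_T$ is equivalent to Lebesgue measure. If $\vartheta(M)=\theta+c$, then $Z-M-c\le\operatorname{ess\,inf}\theta$ on $[0,T)$, and by continuity also at $T$. So $\theta$ is constant.
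\end{example}

With each $\theta\in\Theta$ we associate a second product, whose holder must give up on exercise the part of $\theta$ that is already certain. Its Snell envelope is
\[
Y^\theta:=\mathcal S(Z-\ut).
\]
Let $A^\theta$ be the predictable increasing process, starting at zero, for which $Y^\theta+A^\theta$ is a martingale. We also need the random set
\[
\Lambda^\theta:=\{(\omega,t):0<t\le T,\ \ut_{t-}(\omega)=\theta(\omega)\}.
\]
With $\sigma:=\inf\{t:\ut_t=\theta\}$, its sections are $(\sigma,T]$ or $[\sigma,T]$. Note that $\sigma$ is in general not a stopping time. Finally, we put
\[
\mathcal B^\theta:=\{B\text{ raw increasing}:\ B=0\text{ outside }\Lambda^\theta,\ \mu_B=\mu_{A^\theta}\}.
\]
In view of the form of the sections, $B$ vanishes outside $\Lambda^\theta$ if and only if $dB$ is carried by $\Lambda^\theta$.

\section{Characterization of attainable estimators}\label{sec4}

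We first describe all solutions of the inverse problem, and then decide when there is one.

\begin{theorem}\label{fibre}
Let $\theta\in\Theta$ and $c\in\mathbb R$. A process $M$ belongs to $\mathcal M$ and satisfies $\vartheta(M)=\theta+c$ if and only if $c=Y_0^\theta$ and
\begin{equation}\label{sol}
M=Y^\theta-Y_0^\theta+{}^oB\qquad\text{for some }B\in\mathcal B^\theta .
\end{equation}
In that case $M_T=Z_T-\theta-Y_0^\theta+B_T$.
\end{theorem}

\begin{proof}
i) Let $M\in\mathcal M$ with $\vartheta(M)=\theta+c$. Put $L=c+M$ and $U=Z-L$. Then $\sup_tU_t=\theta$, and so $U\le\ut$. Thus the martingale $L$ dominates $Z-\ut$, and hence also $Y^\theta$. Therefore $N:=L-Y^\theta$ is a submartingale with
\begin{equation}\label{sandwich}
0\le N\le\ut-U .
\end{equation}
For $a\in\mathbb R$ and $\delta>0$ consider the stopping times
\[
\tau_a=\inf\{t:U_t>a\},\qquad \rho=\inf\{t\ge\tau_a:U_t>\ut_t-\delta\}.
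\]
The event $\{\tau_a\le T\}$ equals $\{\theta>a\}$ and belongs to $\F_{\tau_a\wedge T}$. On it there is a $t$ with $U_t>\max(a,\theta-\delta)$, so that $\rho\le T$. By right-continuity and (\ref{sandwich}) we then have $N_\rho\le\delta$. Optional sampling gives
\[
E\,N_{\tau_a}1_{\{\theta>a\}}\le E\,N_\rho1_{\{\theta>a\}}\le\delta .
\]
As $\delta$ is arbitrary, $N_{\tau_a}=0$ on $\{\theta>a\}$. For $a<U_0$ this says $N_0=0$, that is, $c=Y_0^\theta$.

By Lemma~\ref{rep} we may write $N={}^oB$. Since $N-A^\theta=L-(Y^\theta+A^\theta)$ is a martingale, $\mu_B=\mu_{A^\theta}$. Furthermore
\[
E\,B_{\tau_a}1_{\{\theta>a\}}=E\,N_{\tau_a}1_{\{\theta>a\}}=0 .
\]
So, outside one null set, $B_{\tau_a}=0$ for all rational $a<\theta$. If $t>0$ and $\ut_{t-}<\theta$, choose a rational $a$ strictly between these two numbers. Then $U_s\le\ut_s<a$ for $s<t$. Hence $t\le\tau_a\le T$ and $B_t=0$. This proves $B\in\mathcal B^\theta$.

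\medskip

ii) Conversely, let $c=Y_0^\theta$ and define $M$ by (\ref{sol}). Both $Y^\theta+A^\theta$ and ${}^oB-A^\theta$ are martingales, so $M\in\mathcal M$. With $L$ and $U$ as before, we have $L=Y^\theta+{}^oB\ge Z-\ut$. Hence $U\le\ut\le\theta$.

For the opposite inequality fix $a$ and let $\sigma_a=\inf\{t:\ut_t>a\}$ and $\tau=\sigma_a\wedge T$. Then $\{\theta>a\}=\{\sigma_a\le T\}\in\F_\tau$. On this event either $\tau=0$ or $\ut_{\tau-}\le a<\theta$. So $B_\tau=0$ there, and consequently $L_\tau=Y_\tau^\theta$ there. Now consider
\[
R:=\sup_{t\ge\tau}(U_t-\ut_t)\le0 .
\]
By (\ref{weak}), $E_\tau R\ge Y^\theta_\tau-L_\tau=0$ on $\{\theta>a\}$. On this event we thus have $R=0$, and therefore $\sup_tU_t\ge\ut_\tau\ge a$. Letting $a$ run through the rationals gives $\sup_tU_t\ge\theta$.

The formula for $M_T$ follows from $Y_T^\theta=Z_T-\theta$ and ${}^oB_T=B_T$.
\end{proof}

\begin{remark}
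For $\theta=0$ we have $Y^\theta=Y^*$, and the support condition on $B$ is void. The statement $c=Y_0^*$ is then Theorem~10 of \citet{SHZ} at time $0$. In the Bermudan case, the adapted $B\in\mathcal B^0$ give the martingales that are surely optimal at all dates (their Corollary~7). The whole of $\mathcal B^0$ gives those that are surely optimal at $0$, which \citet[Theorem~2.9]{BS} describe in another form.
\end{remark}

Since the constant $c$ is not free, the fluctuation of a dual estimator around its mean determines the mean.

\begin{corollary}\label{bias}
If $M\in\mathcal M$ has finite bias and noise $\varepsilon$, then
\begin{equation}\label{biasf}
E\vartheta(M)=\sup_{\tau}E\,(Z_\tau-\underline{\varepsilon}_\tau).
\end{equation}
The right-hand side is a convex functional of $\varepsilon\in\Theta$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{fibre} with $\theta=\varepsilon$ and $c=E\vartheta(M)$. Convexity holds because the conditional infimum is concave.
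\end{proof}

We turn to existence. For fixed $\theta$ we write $\Lambda=\Lambda^\theta$ and put
\[
q:={}^p(1_\Lambda),\qquad J_t:=1_{\{\sigma\le t\}}1_\Lambda(\sigma).
\]
Thus $J$ is a raw increasing process, and $\mu_J(H)$ is the probability that $(\omega,\sigma(\omega))$ lies in $H\cap\Lambda$.

\begin{theorem}\label{range}
For $\theta\in\Theta$ the following are equivalent.
\begin{enumerate}
\item[(a)] $\theta$ is attainable.
\item[(b)] $\mu_{A^\theta}(H)=0$ for every predictable set $H$ such that $H\cap\Lambda$ is evanescent.
\item[(c)] The restriction of $\mu_{A^\theta}$ to $\{q=0\}$ has a predictable density $k$ with respect to $\mu_J$.
\end{enumerate}
In this case an element of $\mathcal B^\theta$ is given by
\begin{equation}\label{canon}
B_t=\int_0^t1_{\Lambda\cap\{q>0\}}\,\frac{dA^\theta}{q}+k_\sigma J_t .
\end{equation}
Hence the integrable dual estimators are exactly the $\theta\in\Theta$ that satisfy (b) and $Y_0^\theta=0$.
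\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). By Theorem~\ref{fibre} there is a $B\in\mathcal B^\theta$. As $dB$ is carried by $\Lambda$, we get $\mu_{A^\theta}(H)=\mu_B(H)=0$.

\medskip

(b)$\Rightarrow$(c). We first show that $q>0$ on $(\sigma,T]$, a fact familiar from the theory of random times \citep{Je}. For rational $r$ let $m^r$ be the c\`adl\`ag martingale $P(\sigma\le r\,|\,\F_t)$. From $1_\Lambda\ge1_{\{\sigma\le r\}}1_{(r,T]}$ we obtain, by projection,
\[
q_t\ge m^r_{t-}\,1_{(r,T]}(t).
\]
A non-negative martingale stays at zero once it or its left limit has vanished. So $m^r_-$ is positive throughout on $\{m_T^r=1\}=\{\sigma\le r\}$. Every $t>\sigma$ admits a rational $r\in[\sigma,t)$, and the claim follows.

Consequently $\Lambda\cap\{q=0\}$ is contained in the graph of $\sigma$. If $H$ is predictable with $\mu_J(H)=0$, then $H\cap\{q=0\}\cap\Lambda$ is therefore evanescent, and (b) gives $\mu_{A^\theta}(H\cap\{q=0\})=0$. The Radon--Nikodym theorem on the predictable $\sigma$-field yields (c).

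\medskip

(c)$\Rightarrow$(a). Define $B$ by (\ref{canon}). It vanishes outside $\Lambda$. Since $A^\theta$ and $q$ are predictable, we may replace $1_\Lambda$ by $q$ in the expected integral. For predictable $H$ this gives
\[
E\int1_H\,dB=\mu_{A^\theta}(H\cap\{q>0\})+\int_Hk\,d\mu_J=\mu_{A^\theta}(H).
\]
In particular $EB_T<\infty$. So $B\in\mathcal B^\theta$, and Theorem~\ref{fibre} applies. That theorem also gives the last assertion.
\end{proof}

With finitely many exercise dates the criterion is elementary, and it excludes very little.

\begin{corollary}\label{berm}
Consider the Bermudan case, and let $\theta\in\Theta$.
\begin{enumerate}
\item[(i)] $\theta$ is attainable if and only if, for $j=0,\dots,T-1$,
\begin{equation}\label{bermc}
P(\theta=\ut_j\,|\,\F_j)>0\quad\text{on}\quad\{Z_j-\ut_j>E_jY^\theta_{j+1}\}.
\end{equation}
\item[(ii)] If $\theta$ takes its values in a closed discrete subset of $\mathbb R$, it is attainable, whatever $Z$ is. The attainable random variables are dense in $\Theta$ for uniform convergence.
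\item[(iii)] Let $\Omega$ be finite, with all points measurable and of positive probability. Then every $\theta$ is attainable. If $\theta$ is one-to-one, exactly one martingale attains it.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Here $\sigma$ is an integer, and $\ut_{\sigma-}<\theta$ if $\sigma>0$. Thus $J=0$, and (c) says that $A^\theta$ does not charge $\{q=0\}$. It remains to note that
\[
q_{j+1}=P(\theta=\ut_j\,|\,\F_j),\qquad A^\theta_{j+1}-A^\theta_j=(Z_j-\ut_j-E_jY^\theta_{j+1})^+ .
\]

(ii) On the $\F_j$-event $\{q_{j+1}=0\}$ we have $\theta>\ut_j$. There $\theta$ is at least the first point of the discrete set that exceeds $\ut_j$. By maximality of $\ut_j$ this event is null, so (\ref{bermc}) holds. For density, round to multiples of a small number.

(iii) Existence follows from (ii). Any $B\in\mathcal B^\theta$ increases only at integer times. Its increment $B_{j+1}-B_j$ has conditional mean $A^\theta_{j+1}-A^\theta_j$ given $\F_j$, and vanishes outside $\{\theta=\ut_j\}$. If $\theta$ is one-to-one, this event has exactly one point in each atom of $\F_j$. So $B$ is unique.
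\end{proof}

Thus $1_{\{W_T>0\}}$ is attainable for every Bermudan version of the product in Example~\ref{terminal}, but not for the American one.

\begin{example}
\citet[Example~14]{SHZ} show, with the cash-flow $Z=0$, that their stability theorem needs uniform integrability. The same is true for \textbf{every} Bermudan product on a space with events of arbitrarily small positive probability. Take $0<P(C_n)\le n^{-3}$ and $\theta_n=-n1_{C_n}$. By Corollary~\ref{berm}, some $M^{(n)}$ attains $\theta_n$. Then $\Var\vartheta(M^{(n)})\le1/n$, while (\ref{biasf}) with $\tau=0$ gives $E\vartheta(M^{(n)})\ge Z_0+n-1$.
\end{example}

The case $Z=0$ of Theorem~\ref{range} is a statement about martingales alone.

\begin{corollary}\label{maxima}
A random variable $\theta\in\Theta$ equals $\sup_{t\le T}L_t$ for some c\`adl\`ag martingale $L$ if and only if
\begin{equation}\label{maxc}
\int_0^T1_H\,d\ut=0\quad\text{for every predictable $H$ with $H\cap\Lambda^\theta$ evanescent.}
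\end{equation}
Consequently, let $Q\sim P$ and let $\theta$ be integrable under both measures. Then $\theta$ is the supremum of a $P$-martingale if and only if it is the supremum of a $Q$-martingale.
\end{corollary}

\begin{proof}
For $Z=0$, attainability means that $\theta=\sup_t(-c-M_t)$. Here $Y^\theta=-\ut$, so that $\mu_{A^\theta}(H)=E\int1_H\,d\ut$, and (b) becomes (\ref{maxc}). The process $\ut$, the set $\Lambda^\theta$ and condition (\ref{maxc}) depend on $P$ only through its null sets.
\end{proof}

For instance, by Girsanov's theorem, $\max_{t\le T}(W_t+\nu t)$ is for every real $\nu$ the maximum of a $P$-martingale in the filtration of $W$. The next example shows that in continuous time the second term of (\ref{canon}) is needed, and that no condition on the support of $dA^\theta$ can replace (c).

\begin{example}
In a Brownian filtration let $Z=0$, $S_t=\max_{s\le t}W_s$ and $\theta=g(S_T)$, where $g$ is bounded, continuous and strictly increasing. Then $\ut=g(S)$ and $\Lambda=[\sigma,T]$, where $\sigma$ is the time of the maximum of $W$. Neither $\Lambda$ nor the support of $dA^\theta=dg(S)$ depends on $g$. Since $E\int q\,dA^\theta=E\int1_\Lambda\,dg(S)=0$, all of $dA^\theta$ lies on $\{q=0\}$.

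Here $\theta$ is attainable if and only if $dg$ is absolutely continuous on $[0,\infty)$. If it is, then $dg(S)\ll dS$, so (\ref{maxc}) is inherited from $S_T$. Otherwise $dg$ charges a Borel set $D\subset[0,\infty)$ of Lebesgue measure zero. The predictable set $H=\{S\in D\}$ misses $\Lambda$, because $S_T$ has a density. But $\int1_H\,dg(S)=dg(D\cap[0,S_T])$ is positive with positive probability.
\end{example}

\section{Contraction of dual estimators}\label{sec5}

Let $U$ be a semimartingale with continuous running maximum $S$, and let $g$ be smooth and non-decreasing. The Az\'ema--Yor process $g(S)-g'(S)(S-U)$ has running maximum $g(S)$ and differential $g'(S)\,dU$; see \citet[Section~2]{CEO}. For $U=Z-M$ this does not in general give a dual estimator of the same product, since the drift of $Z$ is multiplied by $g'(S)$ as well. Also, for Bermudan products $S$ moves by jumps. We use Theorem~\ref{range} instead, together with a comparison lemma.

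\begin{lemma}\label{comp}
Let $\theta,\theta'\in\Theta$, and suppose that $\ut-\underline{\theta'}$ is non-decreasing. Then $\mu_{A^{\theta'}}\le\mu_{A^\theta}$.
\end{lemma}

\begin{proof}
Put $C=\ut-\underline{\theta'}$, $G=Z-\underline{\theta'}$ and $V=Y^\theta-Y^{\theta'}$. The supermartingale $Y^{\theta'}-C$ dominates $G-C=Z-\ut$, so $V\le-C$. For $s\le t$ and a stopping time $\tau$ with $s\le\tau\le T$,
\begin{align*}
Y_s^\theta\ge E_sY^\theta_{\tau\wedge t}
&\ge E_s\left[(G_\tau-C_\tau)1_{\{\tau<t\}}+(Y_t^{\theta'}+V_t)1_{\{\tau\ge t\}}\right]\\
&\ge E_sG_\tau+E_sV_t .
\end{align*}
The last step uses $-C_\tau\ge-C_t\ge V_t$ on $\{\tau<t\}$, and $Y_t^{\theta'}\ge E_tG_\tau$ on $\{\tau\ge t\}$. Taking the essential supremum over $\tau$ gives $V_s\ge E_sV_t$. So $V$ is a supermartingale. Since $V+A^\theta-A^{\theta'}$ is a martingale, uniqueness of the predictable compensator shows that $A^\theta-A^{\theta'}$ is non-decreasing.
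\end{proof}

\begin{theorem}\label{contr}
For a function $g:\mathbb R\to\mathbb R$ the following are equivalent.
\begin{enumerate}
\item[(a)] For every filtration and cash-flow as in Section~\ref{sec2}, $g(\theta)$ is attainable whenever $\theta$ is.
\item[(b)] $0\le g(y)-g(x)\le y-x$ for all $x\le y$.
\end{enumerate}
In this case, if $M$ attains $\theta$ and $M'$ attains $g(\theta)$, then $E\vartheta(M')\le E\vartheta(M)$.
\end{theorem}

\begin{proof}
i) Assume (b), and let $\theta$ be attainable. Then $g(\theta)\in\Theta$. By (\ref{commute}), $\ut-\underline{g(\theta)}$ is non-decreasing and $\Lambda^\theta\subset\Lambda^{g(\theta)}$. By Lemma~\ref{comp}, condition (b) of Theorem~\ref{range} passes from $\theta$ to $g(\theta)$. Theorem~\ref{fibre} then gives
\[
E\vartheta(M')=\sup_\tau E\big(Z_\tau+g(\theta)-g(\ut_\tau)\big)\le\sup_\tau E(Z_\tau+\theta-\ut_\tau)=E\vartheta(M).
\]

ii) Assume (a), and let $x<y$. In a Brownian filtration put $C=\{W_T>0\}$, $Z_t=x$ for $t<T$, and $Z_T=x+(y-x)1_C$. Then $\vartheta(0)=Z_T$. By (a), $d\,1_C$ is attainable, where $d=g(y)-g(x)$. So some $U=Z-M-c$ has supremum $d\,1_C$. As in Example~\ref{terminal}, $U_t\le\min(d,0)$ for $t<T$. Since $M$ is continuous,
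\[
d\,1_C=\sup_tU_t\le\min(d,0)+(y-x)1_C .
\]
On the complement of $C$ this gives $d\ge0$, and then on $C$ it gives $d\le y-x$.
\end{proof}

For $g(x)=\lambda x$ the martingales can be chosen to depend continuously on $\lambda$, and to end at a prescribed one.

\begin{theorem}\label{path}
Let $M\in\mathcal M$ be such that $\theta=\vartheta(M)$ is integrable, and put
\[
u(\lambda)=\sup_\tau E\big(Z_\tau+\lambda(\theta-\ut_\tau)\big),\qquad0\le\lambda\le1 .
\]
There are martingales $M^{(\lambda)}\in\mathcal M$, $0\le\lambda\le1$, with $M^{(1)}=M$ and the following properties.
\begin{enumerate}
\item[(i)] $\vartheta(M^{(\lambda)})=u(\lambda)+\lambda(\theta-E\theta)$ almost surely, for each $\lambda$. In particular, $M^{(0)}$ is surely optimal.
\item[(ii)] The upper bound $u$ is continuous, non-decreasing and convex, and
\[
0\le u(\lambda)-Y_0^*\le\lambda\,(E\theta-Y_0^*).
\]
\item[(iii)] For $\nu\le\lambda$,
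\[
E\big|M_T^{(\lambda)}-M_T^{(\nu)}\big|\le(\lambda-\nu)\,E|\theta-E\theta|+2\big(u(\lambda)-u(\nu)\big).
\]
If $\sup_t|Z_t|$ and $M_T$ belong to $L_p$, $1<p<\infty$, then $\lambda\mapsto M_T^{(\lambda)}$ is continuous in $L_p$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{fibre}, $Y_0^\theta=0$ and $M=Y^\theta+{}^oB$ for some $B\in\mathcal B^\theta$. The function $u$ is a supremum of affine functions with slopes in $[0,E\theta-\ut_0]$. It satisfies $u(0)=Y_0^*$ and $u(1)=E\theta$. This proves (ii).

By Lemma~\ref{comp}, the measures $\mu_{A^{\lambda\theta}}$ increase with $\lambda$. Let $\kappa^\lambda$ be a predictable density of $\mu_{A^{\lambda\theta}}$ with respect to $\mu_{A^\theta}=\mu_B$, with values in $[0,1]$ and with $\kappa^1=1$. Put $B^\lambda=\int\kappa^\lambda\,dB$. Since $\Lambda^\theta\subset\Lambda^{\lambda\theta}$, we have $B^\lambda\in\mathcal B^{\lambda\theta}$. Let $M^{(\lambda)}$ be the martingale (\ref{sol}) that belongs to $\lambda\theta$ and $B^\lambda$. Since $Y_0^{\lambda\theta}=u(\lambda)-\lambda E\theta$, Theorem~\ref{fibre} gives (i), as well as
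\begin{equation}\label{term}
M_T^{(\lambda)}=Z_T-\lambda(\theta-E\theta)-u(\lambda)+B_T^\lambda .
\end{equation}

For $\nu\le\lambda$ we have $\kappa^\nu\le\kappa^\lambda$ $\mu_B$-almost everywhere, hence $0\le B_T^\nu\le B_T^\lambda\le B_T$. Taking expectations in (\ref{term}) gives
\[
E|B_T^\lambda-B_T^\nu|=E(B_T^\lambda-B_T^\nu)=u(\lambda)-u(\nu),
\]
and the inequality in (iii) follows. Under the $L_p$ assumptions, $\theta\in L_p$ by Doob's inequality, so $B_T=M_T-Z_T+\theta\in L_p$. The map $\lambda\mapsto B_T^\lambda$ is continuous in $L_1$ and dominated by $B_T$. It is therefore continuous in $L_p$.
\end{proof}

\section{Consequences for variance minimizing algorithms}\label{sec6}

\citet[Section~6.1]{SHZ} warn that minimizing the variance over a rich family may lead to many local minima. We show that no spurious ones exist when all square integrable martingales are allowed, and that the Markovian restriction alone can create them.

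\subsection{Minimization over all martingales}

Let $\mathcal M^2$ be the space of square integrable $M\in\mathcal M$, with norm $\|M_T\|_{L_2}$.

\begin{corollary}\label{nolocal}
Assume $E\sup_tZ_t^2<\infty$, and let
\[
\Phi(M)=F\big(E\vartheta(M),\Var\vartheta(M)\big),
\]
where $F$ is non-decreasing in its first argument and strictly increasing in its second. Then every local minimizer of $\Phi$ on $\mathcal M^2$ is surely optimal, and every sublevel set of $\Phi$ is path connected.
\end{corollary}

\begin{proof}
Along the path of Theorem~\ref{path} we have $\Phi(M^{(\lambda)})=F(u(\lambda),\lambda^2\Var\vartheta(M))$, which is non-decreasing in $\lambda$. If $M$ is not surely optimal, its variance is positive by Theorem~\ref{fibre} with $\theta=0$. The function is then strictly increasing, so $M$ is not a local minimizer. The path joins $M$, within its sublevel set, to the set $\{M'\in\mathcal M^2:\vartheta(M')\le Y_0^*\}$ of surely optimal martingales. That set is convex, and $\Phi$ is constant on it.
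\end{proof}

This covers the variance itself and the penalized criterion $E\vartheta+\alpha\sqrt{\Var\vartheta}$, $\alpha>0$, of \citet{B13}.

\subsection{Minimization over Markovian martingales}

Now consider a Bermudan product $Z_j=Z_j(X_j)$ in the filtration of a Markov chain $X$. Call $M\in\mathcal M$ \emph{Markovian} if each increment $M_j-M_{j-1}$ is a function of $(X_{j-1},X_j)$. This is the requirement of \citet[Section~6.2]{SHZ} for a chain, and the Doob martingale of $Y^*$ meets it. The path of Theorem~\ref{path} need not stay in this class. The next result shows that this cannot be repaired.

\begin{theorem}\label{trap}
There is a Bermudan product with $T=11$, on a time-inhomogeneous Markov chain with two states, for which $\Var\vartheta$ has a strict local minimum in the class of all Markovian martingales at a martingale with positive variance and positive bias.
\end{theorem}

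\begin{proof}
i) \emph{The chain.} Let $\xi_1,\dots,\xi_6$ be independent and $\{0,1\}$-valued, with $P(\xi_k=1)=p_k\in(0,1)$. Put $X_{2k-1}=\xi_k$, and $X_j=0$ for even $j$. The Markovian martingales are exactly the processes $-D^b$, $b\in\mathbb R^6$, where
\[
D_j^b=\sum_{k:\,2k-1\le j}b_k(\xi_k-p_k).
\]
With $\bar p=1-p$, consider the following equations for $(\beta,w,h)$:
\begin{align}
2(1+\beta)-\tfrac32(1+\bar p+\bar p^2+\bar p^3)&=p^2(h-1+\tfrac32p),\label{e1}\\
w(\beta-\tfrac32\bar p^3)&=1-\tfrac32p,\label{e2}\\
w(1-\tfrac32\bar p^3)+h+1-\tfrac32\bar p&=0.\label{e3}
\end{align}
At $p=0$ they are solved by $(2,2,\frac32)$. The Jacobian there is triangular, with diagonal $(2,\frac12,1)$. By the implicit function theorem there is a solution for small $p>0$, and it tends to $(2,2,\frac32)$ as $p\downarrow0$. For such $p$ we set
\[
f=p^3(h-1+\tfrac32p)>0,\qquad\gamma=\frac{ph}{1-p^2},\qquad\frac{p_4}{1-p_4}=wp^2,
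\]
and $p_2=p_3=p_5=p_6=p$. The value of $p_1$ is fixed in iii).

\medskip

ii) \emph{The product.} Let $\eta=\xi_2+\xi_3$, $\zeta=\xi_5+\xi_6$ and $b^\circ=(10,1,1,2\beta,\beta,\beta)$. Put $U_0=0$ and
\begin{align*}
U_1&=(\tfrac34+f)(1-\xi_1)-\xi_1,\\
U_7&=10(\xi_1-1)+\eta-2\xi_4-\tfrac54+\gamma,\\
U_{11}&=10(\xi_1-1)+\eta+\beta(\zeta+2\xi_4-2)-\tfrac34 .
\end{align*}
At these four dates $Z_j:=U_j-D_j^{b^\circ}$ is a function of $X_j$. At the other dates let $Z_j$ be a constant so low that $U_j:=Z_j+D_j^{b^\circ}<0$. (Adding one constant to all $Z_j$ makes the cash-flow non-negative, if desired.)

Let $\theta=\vartheta(-D^{b^\circ})=\max_jU_j$. For small $p$ the maximum is attained, on every path, at a unique date $\rho$. With $\psi=(\theta-\frac34)1_{\{\rho>0\}}$ we have:
\[
\begin{array}{l|c|c}
\text{event}&\rho&\psi\\\hline
\xi_1=0&1&f\\
\xi_1=1,\ \xi_4=1,\ \eta+\zeta\ge1&11&\eta+\beta\zeta-\frac32\\
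\xi_1=1,\ \xi_4=0,\ \zeta=2,\ \eta\ge1&11&\eta-\frac32\\
\xi_1=1,\ \xi_4=0,\ \zeta\le1,\ \eta=2&7&\gamma\\
\text{otherwise}&0&0
\end{array}
\]

iii) \emph{Stationarity.} From this table, the conditional expectations given $\xi_1=1$ and $\xi_4$ are as follows:
\[
\begin{array}{l|c|c}
&\xi_4=1&\xi_4=0\\\hline
\psi&2p(1+\beta)-\frac32(1-\bar p^4)&f\\
\psi(\xi_k-p),\ k=2,3&p\bar p(1-\frac32\bar p^3)&p^3\bar p(h+1-\frac32\bar p)\\
\psi(\xi_k-p)1_{\{\rho=11\}},\ k=5,6&p\bar p(\beta-\frac32\bar p^3)&-p^3\bar p(1-\frac32p)
\end{array}
\]
By (\ref{e1}), both entries in the first row equal $f$, which is also the value of $\psi$ on $\{\xi_1=0\}$. It follows that $E\psi=f$, and that
\begin{equation}\label{stat}
E\big[\psi\,(\xi_k-p_k)1_{\{\rho\ge2k-1\}}\big]=0
\end{equation}
for $k=1,4$. The two columns have weights in the ratio $wp^2:1$. So (\ref{e3}) gives (\ref{stat}) for $k=2,3$, and (\ref{e2}) gives it for $k=5,6$.

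The number $r=P(\rho=0\,|\,\xi_1=1)$ does not depend on $p_1$ and tends to $1$ as $p\downarrow0$. We may therefore choose $p_1=4f/(3r)\in(0,1)$. Then
\[
E\theta-\tfrac34=f-\tfrac34p_1r=0 .
\]
Hence (\ref{stat}) says that $\operatorname{Cov}(\theta,D_\rho^d)=0$ for all $d\in\mathbb R^6$.

\medskip

iv) \emph{Conclusion.} There are finitely many paths and $\rho$ is unique on each. For small $d$ we thus have $\vartheta(-D^{b^\circ+d})=\theta+D_\rho^d$, and so
\[
\Var\vartheta(-D^{b^\circ+d})=\Var\theta+\Var D_\rho^d .
\]
Suppose that $D_\rho^d$ is constant. The constant is $0$, because $P(\rho=0)>0$. The event $\{\xi_1=0\}$ gives $d_1=0$. On the path $\xi=(1,\dots,1)$ we have $\rho=11$, and this remains so if one of $\xi_2,\xi_3,\xi_5,\xi_6$ is changed to $0$. Hence $d_2=d_3=d_5=d_6=0$, and then $d_4=0$. So the local minimum is strict.

Clearly $\Var\theta>0$. If the bias were zero, an optimal stopping time $\tau^*$ would satisfy $EU_{\tau^*}=E\theta$, which forces $\tau^*=\rho$. This is impossible, because $0<P(\rho=0)<1$.
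\end{proof}

\subsection*{Concluding remark}

The results above concern exact expectations, and the martingales in (\ref{sol}) involve the Snell envelope $Y^\theta$. They describe the dual problem and are not by themselves a pricing method. For the design of such methods they show that dependence on the past, which the Doob martingale of a Markovian product does not need, can be necessary for a descent of the variance to reach sure optimality. We have not determined which finite-dimensional families retain the conclusion of Corollary~\ref{nolocal}.

\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{rep}]
On the grid $t_i=iT2^{-n}$, $0\le i\le2^n$, put
\[
B^n_{t_i}=N_T\prod_{l=i}^{2^n-1}\frac{N_{t_l}}{E_{t_l}N_{t_{l+1}}},\qquad\text{with }\ \frac00:=0 .
\]
The factors lie in $[0,1]$, so $B^n$ is non-decreasing along the grid and $0\le B^n\le N_T$. Backward induction gives $E_{t_i}B^n_{t_i}=N_{t_i}$.

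By the Dunford--Pettis theorem and a diagonal argument, there is a subsequence along which $B_r^n$ converges weakly in $L_1$, for every dyadic point $r$, to some $b_r$. Weak limits preserve order and conditional expectations. So $b_r$ is almost surely non-decreasing in $r$, with $0\le b_r\le N_T$ and $E_rb_r=N_r$.

Put $B_t=\inf_{r>t}b_r$ for $t<T$, and $B_T=N_T$. Then $B$ is non-decreasing and right-continuous. Since $N$ is right-continuous and $0\le N_r\le E_rN_T$, we have $N_r\to N_t$ in $L_1$ as $r\downarrow t$. Hence
\[
E_tB_t=\lim_{r\downarrow t}E_tb_r=\lim_{r\downarrow t}E_tN_r=N_t .
\]
In particular $B_0=0$. The c\`adl\`ag processes ${}^oB$ and $N$ agree at each $t$, so they are indistinguishable.
\end{proof}

\end{document}
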